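# A Sixth-Moment Proof of Consistent Toeplitz Whitening in Correlated Large-Dimensional CES Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem underlying the model order selection method of Terreaux, Jay, Pascal and Ovarlez: the Toeplitz-rectified sample covariance matrix (SCM) of sources in correlated, textured noise converges almost surely, in spectral norm, to the noise scatter matrix. The proof has two ingredients: (i) a finite Fourier formula for the rectification, and (ii) an elementary moment inequality, applied twice. Each is proved in a few lines, and the only probabilistic limit theorem quoted is the strong law of large numbers. The hypotheses are weaker than the original ones, since two moments of the texture and twelve of the speckle suffice. The companion results for Maronna's $M$-estimator are then derived without quoting any asymptotic theorem on robust estimators.**

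***Index Terms*—Toeplitz rectification, CES noise, moment inequalities, Maronna estimator, model order selection.**

## I. Introduction

Counting sources by thresholding eigenvalues requires noise that is white or can be whitened. When the dimension $m$ is comparable with the sample size $N$, the SCM is too inaccurate for this purpose. For Complex Elliptically Symmetric (CES) noise with a Toeplitz scatter matrix, Terreaux, Jay, Pascal and Ovarlez [1], continuing [2], show that averaging the SCM along its diagonals restores consistency, even when sources are present. This is their Theorem 1. Its proof occupies most of their supplement, and their other consistency results reuse either the statement or the argument.

That proof follows the Gaussian analysis of Vinogradova, Couillet and Hachem [3]. It bounds the error by a supremum over frequencies and splits it into four terms. The three random terms each need a discretization and an exponential tail bound, and large textures must be cut off. For source-free data, related estimators were analysed by Cai, Ren and Zhou [4] and by Kabanava and Rauhut [5]. The argument of [5] reaches $4m$ frequencies through a sampling inequality for trigonometric polynomials and then uses a Hanson–Wright inequality. Its concentration hypothesis excludes heavy-tailed textures. On the robust side, Maronna's estimator was studied in large dimension for elliptical noise [7], for spiked models with unitarily invariant speckle [8], and for sub-Gaussian data [9].

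This paper observes that exponential bounds are unnecessary. The rectified matrix is determined by $2m$ quadratic forms. Given the textures, each has a centered sixth moment of order $N^{-3}$, sources included, and $2mN^{-3}$ is summable. Both tools are classical. The Fourier formula is an exact quadrature of an integral representation found in [6], and is equivalent to the circulant embedding used in [4], [5]. The moment bound is the even-order case of the Marcinkiewicz–Zygmund inequality [10].

**Contributions:**

(i) A proof of [1, Theorem 1] under weaker hypotheses, with no discretization error, truncation, cross term, exponential inequality or random matrix theorem (Theorem 1).

(ii) A proof of its Maronna counterpart [1, Theorem 3] (Theorem 2). It adapts the extremal-index comparison of [7]. The main theorem of [8], on which [1] relies, is not used.

(iii) A derivation of [1, Theorems 2 and 4] and of the detection threshold (Theorem 3). These need a lower bound on the noise spectrum, which the proof in [1] also uses. We show that it cannot be dropped.

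The statements on Tyler's estimator, which [1] takes from [11], are not treated. Complete proofs appear in the Supplementary Material. Section S-A alone proves the main theorem.

*Notations*: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\zeta\|_{L^q}=(\mathbb E|\zeta|^q)^{1/q}$. The order on Hermitian matrices is $\preceq$, and eigenvalues are listed in decreasing order. The letter $K$ denotes a finite constant independent of $N$ that may change between lines. The Toeplitz rectification of an $m\times m$ matrix is
$$[\mathcal T(\mathbf A)]_{jk}=\frac1m\sum_{r-s=j-k}A_{rs},\qquad 0\le j,k<m.$$

## II. Model and Assumptions

The observations are
$$\mathbf y_i=\mathbf B\boldsymbol\delta_i+\sqrt{\tau_i}\,\mathbf C^{1/2}\mathbf x_i,\qquad \mathbf B=\mathbf M\boldsymbol\Gamma^{1/2},\qquad 0\le i<N, \tag{1}$$
where

- $\mathbf M\in\mathbb C^{m\times p}$, with columns $\mathbf m_j$, and $\boldsymbol\Gamma\succeq0$ are deterministic;
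- the $\boldsymbol\delta_i$ form an i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I_p)$ sequence;
- the textures $\tau_i$ form an i.i.d. sequence of copies of a positive variable $\tau$;
- the speckle $\mathbf X=[\mathbf x_0,\dots,\mathbf x_{N-1}]$ is the upper-left $m\times N$ block of an i.i.d. complex array.

The three random families are independent.

**Assumption 1** (Growth regime). $N\to\infty$ and $c_N=m/N\to c\in(0,\infty)$.

**Assumption 2** (Noise).

(i) $\mathbf C=[\gamma_{j-k}]\succeq0$ for a fixed sequence with $\gamma_0\neq0$ and $\sum_{k\in\mathbb Z}|\gamma_k|<\infty$.

(ii) $\mathbb E\tau=1$ and $\mathbb E\tau^2<\infty$.

(iii) The entries of $\mathbf X$ are centered, with unit variance and a finite twelfth moment.

**Assumption 3** (Sources). The number $p$ is fixed. The norm $\|\boldsymbol\Gamma\|$ and the $\ell^1$ norms $\|\mathbf m_j\|_1$ are bounded in $N$.

In particular, $\|\mathbf B\|$ and $\|\mathbf C\|$ are bounded. These assumptions follow from those of [1], which require sub-Gaussian speckle and a regularly varying texture tail of index greater than $2$.

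## III. Whitening with the Rectified SCM

A weight on each sample costs nothing in the proof and will serve in Section IV. For a bounded Borel function $f\ge0$, set
$$\mathbf S_f=\frac1N\sum_{i=0}^{N-1}f(\tau_i)\,\mathbf y_i\mathbf y_i^H .$$
The SCM is $\mathbf S_1$, and $\check{\mathbf C}_{SCM}=\mathcal T(\mathbf S_1)$.

**Theorem 1** (Consistency of the rectified SCM). *Under Assumptions 1–3, for every bounded Borel $f\ge0$,*
$$\big\|\mathcal T(\mathbf S_f)-\mathbb E[\tau f(\tau)]\,\mathbf C\big\|\xrightarrow{a.s.}0 .$$
*In particular, $\|\check{\mathbf C}_{SCM}-\mathbf C\|\xrightarrow{a.s.}0$.*

*Proof Outline:* Fix the textures. The sixth moment of $\|\mathcal T(\mathbf S_f-\mathbb E\mathbf S_f)\|$ is $O(N^{-2})$, which is summable. The mean $\mathbb E\mathbf S_f$ is a combination of $\mathbf B\mathbf B^H$ and $\mathbf C$. In the limit, $\mathcal T$ removes the first and preserves the second. Section S-A gives the details.

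## IV. Whitening and Order Selection with Maronna's Estimator

### A. Whitening Step

**Assumption 4** (Weight function, as in [1]). The function $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, and $\phi(x)=xu(x)$ increases strictly to a limit $\Phi_\infty\in(1,1/c)$.

Maronna's estimator $\hat{\mathbf C}_{FP}$ [12] is a positive definite solution of
$$\boldsymbol\Sigma=\frac1N\sum_{i=0}^{N-1}u\Big(\frac1m\mathbf y_i^H\boldsymbol\Sigma^{-1}\mathbf y_i\Big)\mathbf y_i\mathbf y_i^H. \tag{2}$$
As in [1], its existence is taken as given. The results below hold simultaneously for all positive definite solutions, so uniqueness is not needed.

Define
$$g(x)=\frac{x}{1-c\phi(x)},\qquad v=u\circ g^{-1},\qquad \psi(x)=xv(x),\qquad h(x)=\frac{x}{1+cx}.$$
Since $\psi\circ g=\phi/(1-c\phi)$, the function $\psi$ increases strictly to $\psi_\infty=\Phi_\infty/(1-c\Phi_\infty)$. As $v$ is non-increasing,
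$$v(x)/\theta\le v(\theta x)\le v(x)\qquad(\theta\ge1,\ x\ge0). \tag{3}$$
The function $F(b)=\mathbb E\,h(\psi(b\tau))$ increases strictly and continuously from $0$ to $\Phi_\infty$. Let $\xi$ be the root of $F(\xi)=1$.

**Theorem 2** (Consistency of the rectified Maronna estimator). *Under Assumptions 1–4, the matrix $\check{\mathbf C}_{FP}=\mathcal T(\hat{\mathbf C}_{FP})/\mathbb E[\tau v(\xi\tau)]$ satisfies*
$$\|\check{\mathbf C}_{FP}-\mathbf C\|\xrightarrow{a.s.}0 .$$

*Proof Outline:* The weights in (2) equal $v(\xi\tau_i)(1+o(1))$ uniformly in $i$. Since $\mathcal T$ preserves order, Theorem 1 applies with $f(t)=v(\xi t)$. Section S-B gives the details.

**Remark 1.** In [1], $\xi$ is defined with the empirical average over the $\tau_i$ in place of $\mathbb E$. That root tends to our $\xi$ almost surely, by the strong law and monotonicity. By (3), the substitution changes $v(\xi t)$ by a factor $1+o(1)$ uniformly in $t$. Theorems 2 and 3 therefore hold with either definition.

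### B. Model Order Selection

Let $\check{\mathbf C}$ be $\check{\mathbf C}_{SCM}$ or $\check{\mathbf C}_{FP}$, and let $\check{\boldsymbol\Sigma}$ be Maronna's estimator for the whitened samples $\check{\mathbf C}^{-1/2}\mathbf y_i$. It is compared with
$$\hat{\mathbf S}=\frac1N\sum_{i=0}^{N-1}v(\xi\tau_i)\,\mathbf C^{-1/2}\mathbf y_i\mathbf y_i^H\mathbf C^{-1/2}.$$

**Theorem 3** (Convergence after whitening). *Under Assumptions 1–4, if $\inf_N\lambda_{\min}(\mathbf C)>0$, then almost surely*
$$\|\check{\boldsymbol\Sigma}-\hat{\mathbf S}\|\to0,\qquad \limsup_N\lambda_{p+1}(\check{\boldsymbol\Sigma})\le\frac{\Phi_\infty(1+\sqrt c)^2}{\xi(1-c\Phi_\infty)} .$$

*Proof Outline:* Whitening leaves the weights in (2) unchanged, and $\check{\mathbf C}^{-1/2}\mathbf C^{1/2}$ approaches the identity by Theorem 1 or 2. Section S-B gives the details.

**Remark 2.** In [1], the lower bound on $\lambda_{\min}(\mathbf C)$ is inferred from summability of the coefficients, but it is a separate hypothesis. Section S-B.3 gives an example that satisfies all the other assumptions and for which $\|\check{\boldsymbol\Sigma}-\hat{\mathbf S}\|\not\to0$. Theorems 1 and 2 need no such bound.

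## V. Conclusion

Consistency of the rectified SCM follows from a sixth-moment estimate at $2m$ frequencies. Conditioning on the textures lets one calculation cover sources and noise together, and the texture tail enters only through the average of $(1+\tau_i)^2$. Because rectification preserves order, the result passes to Maronna's estimator once its weights are identified.

---

# Supplementary Material

## S-A. Proof of Theorem 1

For $0\le l<2m$, let $\mathbf d_l$ be the unit vector $m^{-1/2}(e^{\mathrm i\pi lj/m})_{j=0}^{m-1}$.

**Lemma S-1** (Finite Fourier formula). *For every $m\times m$ matrix $\mathbf A$,*
$$\mathcal T(\mathbf A)=\frac12\sum_{l=0}^{2m-1}(\mathbf d_l^H\mathbf A\mathbf d_l)\,\mathbf d_l\mathbf d_l^H .$$
*Hence $\mathcal T$ preserves $\preceq$, and $\|\mathcal T(\mathbf A)\|\le\max_l|\mathbf d_l^H\mathbf A\mathbf d_l|$ for Hermitian $\mathbf A$.*

*Proof:* The $(j,k)$ entry of the right-hand side is
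$$\frac1{2m^2}\sum_{r,s}A_{rs}\sum_{l=0}^{2m-1}e^{\mathrm i\pi l(j-k-r+s)/m}.$$
As $|j-k-r+s|<2m$, the inner sum is $2m$ if $r-s=j-k$ and zero otherwise. This proves the formula, from which order preservation is immediate. Taking $\mathbf A=\mathbf I$ gives $\frac12\sum_l\mathbf d_l\mathbf d_l^H=\mathbf I$. Thus $\pm\mathcal T(\mathbf A)\preceq\max_l|\mathbf d_l^H\mathbf A\mathbf d_l|\,\mathbf I$. ∎

**Lemma S-2** (Even moments). *If $\zeta_1,\dots,\zeta_n$ are independent centered complex variables and $q\ge2$ is even, then*
$$\Big\|\sum_j\zeta_j\Big\|_{L^q}^2\le q^2\sum_j\|\zeta_j\|_{L^q}^2 .$$

*Proof:* Put $a_j=\|\zeta_j\|_{L^q}$ and expand $\mathbb E|\sum_j\zeta_j|^q$ over tuples $(j_1,\dots,j_q)$. A term vanishes if some index occurs exactly once. By Hölder's inequality, every other term has modulus at most $a_{j_1}\cdots a_{j_q}$. Group the tuples by the partition of $\{1,\dots,q\}$ that records which indices coincide. There are at most $q^q$ partitions, and one with block sizes $b_1,\dots,b_r\ge2$ contributes at most $\prod_s\sum_ja_j^{b_s}\le(\sum_ja_j^2)^{q/2}$. ∎

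*Proof of Theorem 1:* By the strong law, almost every texture sequence satisfies
$$\beta_N:=\frac1N\sum_i\tau_if(\tau_i)\to\beta:=\mathbb E[\tau f(\tau)],\qquad \sum_i(1+\tau_i)^2\le KN .$$
By Fubini's theorem, it suffices to fix such a sequence. Expectations are then over sources and speckle, and the $\mathbf y_i$ are independent.

*Step 1: the fluctuation.* Let $\mathbf d$ be a unit vector. The variable $\mathbf d^H\mathbf y_i$ is a linear combination of the independent entries of $\boldsymbol\delta_i$ and $\mathbf x_i$. The squared moduli of its coefficients sum to $\mathbf d^H(\mathbf B\mathbf B^H+\tau_i\mathbf C)\mathbf d$. Lemma S-2 with $q=12$ therefore gives
$$\big\||\mathbf d^H\mathbf y_i|^2\big\|_{L^6}=\|\mathbf d^H\mathbf y_i\|_{L^{12}}^2\le K(1+\tau_i).$$
Now $\mathbf d^H\mathbf S_f\mathbf d=\frac1N\sum_if(\tau_i)|\mathbf d^H\mathbf y_i|^2$, and centering at most doubles an $L^6$ norm. Lemma S-2 with $q=6$ gives, uniformly in $\mathbf d$,
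$$\|\mathbf d^H(\mathbf S_f-\mathbb E\mathbf S_f)\mathbf d\|_{L^6}^2\le\frac K{N^2}\sum_i(1+\tau_i)^2\le\frac KN .$$
By Lemma S-1,
$$\mathbb E\|\mathcal T(\mathbf S_f-\mathbb E\mathbf S_f)\|^6\le\sum_{l=0}^{2m-1}\mathbb E|\mathbf d_l^H(\mathbf S_f-\mathbb E\mathbf S_f)\mathbf d_l|^6\le\frac{Km}{N^3}.$$
The right-hand side is summable in $N$. Hence $\sum_N\|\mathcal T(\mathbf S_f-\mathbb E\mathbf S_f)\|^6$ is almost surely finite, and its terms tend to zero.

*Step 2: the mean.* We have $\mathbb E\mathbf S_f=\alpha_N\mathbf B\mathbf B^H+\beta_N\mathbf C$, where $\alpha_N=\frac1N\sum_if(\tau_i)$ is bounded. The entries of $\mathbf d_l$ have modulus $m^{-1/2}$, so Lemma S-1 gives
$$\|\mathcal T(\mathbf B\mathbf B^H)\|\le\frac{\|\boldsymbol\Gamma\|}m\sum_{j=1}^p\|\mathbf m_j\|_1^2\to0 .$$
The $k$-th diagonal of $\mathbf C-\mathcal T(\mathbf C)$ is constant and equal to $|k|\gamma_k/m$. By the triangle inequality and dominated convergence,
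$$\|\mathbf C-\mathcal T(\mathbf C)\|\le\sum_{|k|<m}\frac{|k|}m|\gamma_k|\to0 .$$
Thus $\|\mathcal T(\mathbb E\mathbf S_f)-\beta\mathbf C\|\to0$. Together with Step 1, this proves the theorem. ∎

**Remark S-1.** Under the hypotheses of [1], the proof also works if all variables are redrawn for each $N$. There $\mathbb E\tau^r<\infty$ for some $r>2$. For $2/r<a<1$, a union bound and Borel–Cantelli give $\max_i\tau_i\le N^a$ eventually. Averages of i.i.d. variables with finite variance have summable deviation probabilities [13], so $\beta_N\to\beta$ and $\sum_i(1+\tau_i)^2\le KN^{1+a}$. It then suffices to replace the exponent $6$ by an even $q>4/(1-a)$, which sub-Gaussian speckle permits.

## S-B. Proofs of Theorems 2 and 3

This section uses two standard results.

- **Extreme eigenvalues** (Bai–Yin [14, Theorem 5.11]). Let $\mathbf Z$ be the upper-left $m\times n$ block of an i.i.d. complex array with mean zero, unit variance and finite fourth moment. If $m/n\to y\in(0,1)$, the extreme eigenvalues of $\mathbf Z\mathbf Z^H/n$ tend almost surely to $(1\pm\sqrt y)^2$.
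- **Quadratic forms** [14, Lemma B.26]. If $\boldsymbol\zeta$ has independent centered entries with unit variance and uniformly bounded twelfth moments, then for deterministic $\mathbf A$,
$$\mathbb E|\boldsymbol\zeta^H\mathbf A\boldsymbol\zeta-\operatorname{tr}\mathbf A|^6\le K\|\mathbf A\|_F^6. \tag{S1}$$

### S-B.1 The Weights of Maronna's Estimator

The symbol $\sum_k\gamma_ke^{\mathrm ik\lambda}$ is continuous, nonnegative and not identically zero, so $\mathbf C$ is positive definite. We normalize the data by the total covariance $\mathbf R=\mathbf C+\mathbf B\mathbf B^H$, which avoids any need for a bound on $\mathbf C^{-1}$. Set
$$\mathbf z_i=\mathbf R^{-1/2}\mathbf y_i=\mathbf U\begin{pmatrix}\boldsymbol\delta_i\\ \sqrt{\tau_i}\,\mathbf x_i\end{pmatrix},\qquad \mathbf U=\mathbf R^{-1/2}[\mathbf B,\mathbf C^{1/2}],\qquad \mathbf U\mathbf U^H=\mathbf I .$$
Call $f:(0,\infty)\to(0,\infty)$ *admissible* if it is non-increasing and $(1+t)f(t)$ is bounded. For such $f$, write
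$$\mathbf G=\frac1N\sum_jf(\tau_j)\mathbf z_j\mathbf z_j^H,\qquad \mathbf G_i=\frac1N\sum_{j\ne i}f(\tau_j)\mathbf z_j\mathbf z_j^H .$$

**Lemma S-3** (Uniform invertibility). *For admissible $f$, there is a constant $\kappa>0$ such that, almost surely for large $N$, $\mathbf G_i\succeq\kappa\mathbf I$ for all $i$.*

*Proof:* Since $c<1$, we can choose an integer $L$ with
$$\sigma:=(1-1/L)\,\mathbb P(1/L\le\tau\le L)>c.$$
For a residue $r$ modulo $L$, let $J$ be the set of $j<N$ with $j\not\equiv r$ and $\tau_j\in[1/L,L]$. Then $|J|/N\to\sigma$ almost surely, and each $i$ is omitted by one of these $L$ sets. Fix the textures and one such set. Put $\boldsymbol\Delta=[\boldsymbol\delta_j]_{j\in J}$ and $\mathbf W=[\sqrt{\tau_j}\mathbf x_j]_{j\in J}$. As $f(\tau_j)\ge f(L)$ on $J$ and $\mathbf U\mathbf U^H=\mathbf I$, it suffices to bound
$$s:=N^{-1/2}\|\mathbf a^H\boldsymbol\Delta+\mathbf b^H\mathbf W\|$$
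below by a positive constant times $\|\mathbf a\|+\|\mathbf b\|$.

The Bai–Yin theorem for $[\mathbf x_j]_{j\in J}$ and the strong law for $\boldsymbol\Delta\boldsymbol\Delta^H$ give, eventually,
$$s\ge\kappa_1\|\mathbf b\|-2\|\mathbf a\|$$
with a constant $\kappa_1>0$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\mathbf W$. Its rank satisfies $n\ge|J|-m\sim(\sigma-c)N$. Given $\mathbf W$, the $p\times p$ matrix $\boldsymbol\Delta\boldsymbol\Pi\boldsymbol\Delta^H$ is distributed as a sum of $n$ independent copies of $\boldsymbol\delta_0\boldsymbol\delta_0^H$. Lemma S-2, applied entrywise, gives $\mathbb E\|\boldsymbol\Delta\boldsymbol\Pi\boldsymbol\Delta^H/n-\mathbf I_p\|^4=O(N^{-2})$, which is summable. So, eventually,
$$s\ge N^{-1/2}\|\mathbf a^H\boldsymbol\Delta\boldsymbol\Pi\|\ge\kappa_2\|\mathbf a\|$$
with a constant $\kappa_2>0$. The two lower bounds together prove the claim. ∎

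By Lemma S-3, for large $N$ the quantity
$$D_i(\mathbf w)=\frac1m\mathbf z_i^H\Big(\frac1N\sum_{j\ne i}w_j\mathbf z_j\mathbf z_j^H\Big)^{-1}\mathbf z_i$$
is defined for every vector $\mathbf w$ of positive weights. It is non-increasing in each weight and homogeneous of degree $-1$. It is unchanged if every $\mathbf z_j$ is replaced by $\mathbf y_j$. Write $D_i(f)$ when $w_j=f(\tau_j)$.

The function $H_f(e)=\mathbb E\,h(e\tau f(\tau))$ increases strictly and continuously from $0$ to $1/c>1$. Let $e_f$ be the root of $H_f(e_f)=1$.

**Lemma S-4** (Fixed weights). *For admissible $f$,*
$$\max_i\frac{|D_i(f)-e_f\tau_i|}{1+\tau_i}\xrightarrow{a.s.}0 .$$

*Proof:* Fix the textures. Write $\mathbf z_i=\mathbf A_i(\boldsymbol\delta_i^T,\mathbf x_i^T)^T$, where $\mathbf A_i=\mathbf R^{-1/2}[\mathbf B,\sqrt{\tau_i}\mathbf C^{1/2}]$. Then
$$\mathbf A_i\mathbf A_i^H=\tau_i\mathbf I+(1-\tau_i)\mathbf P,\qquad \mathbf P=\mathbf R^{-1/2}\mathbf B\mathbf B^H\mathbf R^{-1/2},$$
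with $0\preceq\mathbf P\preceq\mathbf I$ and $\operatorname{rank}\mathbf P\le p$.

Let $\mathbf Q_i=\mathbf G_i^{-1}$ if $\mathbf G_i\succeq\kappa\mathbf I$, and $\mathbf Q_i=0$ otherwise. This matrix is independent of $(\boldsymbol\delta_i,\mathbf x_i)$, and $\|\mathbf A_i^H\mathbf Q_i\mathbf A_i\|_F\le(1+\tau_i)\sqrt m/\kappa$. By (S1),
$$\mathbb E\sum_i\left|\frac{\mathbf z_i^H\mathbf Q_i\mathbf z_i-\operatorname{tr}(\mathbf Q_i\mathbf A_i\mathbf A_i^H)}{m(1+\tau_i)}\right|^6\le\frac{KN}{m^3},$$
which is summable. Eventually $\mathbf Q_i=\mathbf G_i^{-1}$ for all $i$. Then $0\le\operatorname{tr}(\mathbf Q_i\mathbf P)\le p/\kappa$. Also $0\le\operatorname{tr}(\mathbf Q_i-\mathbf G^{-1})\le1/\kappa$, since this difference has rank at most one and lies between $0$ and $\mathbf I/\kappa$. With $e_N=\frac1m\operatorname{tr}\mathbf G^{-1}\le1/\kappa$, we obtain, almost surely and uniformly in $i$,
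$$D_i(f)=e_N\tau_i+o(1)(1+\tau_i).$$

It remains to identify $e_N$. The Sherman–Morrison formula and the boundedness of $(1+t)f(t)$ give
$$1=\frac1m\operatorname{tr}(\mathbf G^{-1}\mathbf G)=\frac1N\sum_i\frac{f(\tau_i)D_i(f)}{1+c_Nf(\tau_i)D_i(f)}=\frac1N\sum_ih\big(e_N\tau_if(\tau_i)\big)+o(1).$$
For almost every texture sequence, the increasing functions $e\mapsto\frac1N\sum_ih(e\tau_if(\tau_i))$ converge to $H_f$ at all positive rationals. Since $H_f$ is strictly increasing, $e_N\to e_f$. ∎

**Lemma S-5** (Maronna weights). *Let $q_i=\frac1m\mathbf y_i^H\hat{\mathbf C}_{FP}^{-1}\mathbf y_i$ and $w_i=u(q_i)$. Uniformly over the positive definite solutions of (2),*
$$\varepsilon_N:=\max_i\left|\frac{w_i}{v(\xi\tau_i)}-1\right|\xrightarrow{a.s.}0 .$$

*Proof:* Put $\rho_i=g(q_i)$, so that $w_i=v(\rho_i)$. The Sherman–Morrison formula gives $D_i(\mathbf w)=q_i/(1-c_N\phi(q_i))$. As $c\Phi_\infty<1$,
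$$\rho_i=(1+o(1))\,D_i(\mathbf w). \tag{S2}$$
Here and below, $o(1)$ is uniform in $i$ and in the solution.

Fix $0<b_-<\xi<b_+$. For $\eta>0$, define the admissible functions
$$f_+(t)=v\big(b_+\max(t,\eta)\big),\qquad f_-(t)=v\big(b_-t\,\mathbf 1_{t>\eta}\big).$$
As $\eta\to0$, we have $H_{f_\pm}(b_\pm)\to F(b_\pm)$ by bounded convergence, and $F(b_-)<1<F(b_+)$. We may therefore fix an arbitrarily small $\eta$ with $e_{f_+}<b_+$ and $e_{f_-}>b_-$.

*Step 1: lower bound on the weights.* Let $\theta$ be the maximum of $\rho_j/(b_+\max(\tau_j,\eta))$, attained at $j=i$. Suppose $\theta\ge1$. By (3), $w_j\ge f_+(\tau_j)/\theta$ for all $j$, so $D_i(\mathbf w)\le\theta D_i(f_+)$. Then (S2) and Lemma S-4 give
$$\theta b_+\max(\tau_i,\eta)=\rho_i\le\theta\,(e_{f_+}+o(1))\max(\tau_i,\eta).$$
This is impossible for large $N$. Hence $\theta<1$, and $w_j\ge f_+(\tau_j)$ for all $j$.

*Step 2: upper bound on the weights.* If $\tau_j\le\eta$, then $w_j\le v(0)=f_-(\tau_j)$. Over the remaining indices, if any, let $\theta$ be the minimum of $\rho_j/(b_-\tau_j)$, attained at $j=i$. For large $N$ it is positive, because Lemma S-4 forces $\mathbf y_i\ne0$. Suppose $\theta\le1$. By (3), $w_j\le f_-(\tau_j)/\theta$ for all $j$, so $D_i(\mathbf w)\ge\theta D_i(f_-)$. Therefore
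$$\theta b_-\tau_i=\rho_i\ge\theta\,(e_{f_-}-o(1))\,\tau_i,$$
which is again impossible for large $N$. Hence $w_j\le f_-(\tau_j)$ for all $j$.

*Step 3: conclusion.* For $t>\eta$, both ratios $f_\pm(t)/v(\xi t)$ lie in $[\xi/b_+,\xi/b_-]$ by (3). For $t\le\eta$, they lie between $v(b_+\eta)/v(0)$ and its reciprocal. Letting $b_\pm\to\xi$ and $\eta\to0$ along a sequence proves the lemma. ∎

### S-B.2 Conclusion of the Proofs

*Proof of Theorem 2:* With $f(t)=v(\xi t)$, Lemma S-5 gives
$$(1-\varepsilon_N)\mathbf S_f\preceq\hat{\mathbf C}_{FP}\preceq(1+\varepsilon_N)\mathbf S_f. \tag{S3}$$
Since $\mathcal T$ preserves order, $\|\mathcal T(\hat{\mathbf C}_{FP})-\mathcal T(\mathbf S_f)\|\le\varepsilon_N\|\mathcal T(\mathbf S_f)\|$. Theorem 1 finishes the proof. ∎

*Proof of Theorem 3:* Put $\mathbf E=\check{\mathbf C}^{-1/2}\mathbf C^{1/2}$. Positive semidefinite matrices satisfy $\|\mathbf A_1^{1/2}-\mathbf A_2^{1/2}\|\le\|\mathbf A_1-\mathbf A_2\|^{1/2}$ [15, Theorem X.1.1]. By Theorem 1 or 2 and the lower bound on $\mathbf C$,
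$$\|\mathbf E-\mathbf I\|\le\|\check{\mathbf C}^{-1/2}\|\,\|\check{\mathbf C}-\mathbf C\|^{1/2}\xrightarrow{a.s.}0 .$$
The matrix $\check{\mathbf C}^{1/2}\check{\boldsymbol\Sigma}\check{\mathbf C}^{1/2}$ solves (2), so (S3) yields
$$(1-\varepsilon_N)\,\mathbf E\hat{\mathbf S}\mathbf E^H\preceq\check{\boldsymbol\Sigma}\preceq(1+\varepsilon_N)\,\mathbf E\hat{\mathbf S}\mathbf E^H .$$
Since $v\le v(0)$ and $t\,v(\xi t)\le\psi_\infty/\xi$,
$$\|\hat{\mathbf S}\|\le2v(0)\,\|\mathbf C^{-1/2}\mathbf B\|^2\,\frac1N\sum_i\|\boldsymbol\delta_i\|^2+\frac{2\psi_\infty}\xi\,\frac{\|\mathbf X\|^2}N, \tag{S4}$$
which is almost surely bounded. Hence $\|\check{\boldsymbol\Sigma}-\hat{\mathbf S}\|\to0$.

If a unit vector $\mathbf a$ is orthogonal to the $p$ columns of $\mathbf C^{-1/2}\mathbf B$, then $\mathbf a^H\hat{\mathbf S}\mathbf a\le(\psi_\infty/\xi)\|\mathbf X\|^2/N$. The Courant–Fischer principle and the Bai–Yin theorem give the bound on $\lambda_{p+1}$. ∎

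### S-B.3 The Spectral Lower Bound Cannot Be Dropped

Take $\mathbf M=0$, $\gamma_0=2$, $\gamma_{\pm1}=-1$, and all other $\gamma_k$ zero. Then
$$\lambda_{\min}(\mathbf C)=2-2\cos\frac\pi{m+1}=O(m^{-2}),\qquad \mathcal T(\mathbf C)=\Big(1-\frac1m\Big)\mathbf C+\frac2m\mathbf I\succeq\frac2m\mathbf I .$$
Lemma S-3 and (S4), with $\mathbf B=0$, give $\kappa\mathbf I\preceq\hat{\mathbf S}\preceq K\mathbf I$ eventually. By (S3), $\frac\kappa2\mathbf C\preceq\hat{\mathbf C}_{FP}\preceq2K\mathbf C$. Also $\mathbf S_1\succeq\hat{\mathbf C}_{FP}/u(0)$. As $\mathcal T$ preserves order, both choices of $\check{\mathbf C}$ satisfy $\check{\mathbf C}\succeq(\kappa'/m)\mathbf I$ for some $\kappa'>0$.

Let $\mathbf a$ be a unit eigenvector of $\mathbf C$ for its least eigenvalue. Then
$$\lambda_{\min}(\check{\boldsymbol\Sigma})\le\frac{\mathbf a^H\hat{\mathbf C}_{FP}\mathbf a}{\mathbf a^H\check{\mathbf C}\mathbf a}=O(1/m).$$
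Since $\lambda_{\min}(\hat{\mathbf S})\ge\kappa$, we conclude that $\liminf_N\|\check{\boldsymbol\Sigma}-\hat{\mathbf S}\|\ge\kappa>0$ almost surely.
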